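# Spliced scenarios: compact minimax approximations at extreme confidence levels under independent uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract**

A constraint on value at risk (VaR) or conditional value at risk (CVaR) at confidence level $1-\alpha$ can be approximated by a worst case over sampled scenarios, but this takes of order $1/\alpha$ scenarios. We make the dependence on $\alpha$ polylogarithmic when the uncertainty has $m$ independent components with known marginal quantiles and the loss is quasiconvex in each component separately. This covers all convex losses and all monotone losses, with no tail condition. The uncertainty set consists of vectors spliced together from pieces of sampled scenarios, with marginal quantiles at the joints. For fixed $\varepsilon>0$ it is the set of paths in a network of size polynomial in $m$ and $\log(1/\alpha)$. With high probability its worst-case loss lies between the VaR values at tail probabilities $\alpha$ and, up to a logarithmic factor, $\alpha^{1+\varepsilon}$. We obtain corresponding guarantees for chance constrained problems that have convex data or finitely many decisions, and for convex CVaR problems with bounded losses. The resulting minimax problem has polynomial size for linear and longest-path losses. The width $m^{O(1/\varepsilon)}$ is optimal in the worst case, up to the constant in the exponent, among networks that read the components in a prescribed order. For finitely valued components with probabilities bounded below, a random order removes the dependence on $m$.

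**Mathematics Subject Classification** 90C15 · 90C17 · 60E15

## 1 Introduction

Tail risk can be controlled by fixing a confidence level or by fixing a set of outcomes against which the decision must be protected. A confidence level has a clear probabilistic meaning, but it becomes hard to work with as it approaches one. An uncertainty set gives a deterministic problem, but it is usually unclear which confidence level the set represents. This paper concerns the passage from the first description to the second.

Let $g(x,\xi)$ be a loss depending on a decision $x\in X\subset\mathbb R^d$ and a random vector $\xi$ with support $Y\subset\mathbb R^m$. Anderson, Xu and Zhang [1] study the problems

$$\mathrm{MnCV}(\beta):\quad \min_{x\in X}\ \mathrm{CVaR}_\beta(g(x,\xi)),$$

$$\mathrm{MnCnCV}(\beta):\quad \min_{x\in X}\ h(x)\quad\text{s.t.}\quad \mathrm{CVaR}_\beta(g(x,\xi))\le 0 .$$

They show that these approach minimax problems over $Y$ as $\beta\to1$, with an error of order $(1-\beta)^{1/\tau}$ under a tail condition. In their project management example, with $m$ independent activities, the exponent is $\tau=2m$. So the limit is informative only when $1-\beta$ is exponentially small in $m$. A sample of size $N$, on the other hand, reaches tail probabilities of about $1/N$. A wide range of confidence levels lies between these regimes. We ask whether each of them is represented by a minimax problem over a set with a short description.

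It is convenient to begin with the chance constrained problem

$$\mathrm{MnCnPr}(\alpha):\quad \min_{x\in X}\ h(x)\quad\text{s.t.}\quad \Pr(g(x,\xi)>0)\le\alpha .$$

The scenario approach [2,3] imposes the constraint at a list of sampled points. It works for every distribution and is only mildly conservative, but the list must have length at least of order $1/\alpha$. Ellipsoidal and budgeted sets [4,5] have short descriptions, and Bernstein approximations [6] are tractable. Their guarantees apply to single linear constraints and pass to joint constraints through a union bound. For norms of a vector with independent components, high moments are determined up to a constant factor by the mean and a deterministic worst case. This requires regular growth of the moments of the components [7].

Several methods reduce the number of scenarios by using the shape of the tails. Nemirovski and Shapiro [8] sample from amplified noise, for bi-affine constraints and distributions with a concentration property. Blanchet, Zhang and Zwart [9] use conditional sampling for heavy tails. Deo and Murthy [10] extrapolate decisions from lower confidence levels. Choi, Deo, Lagoa and Subramanyam [11] use scaling to lower the power of $1/\alpha$ in the sample size. The results in [9–11] allow dependent components, but they need tail and scaling assumptions and apply as $\alpha\to0$.

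Our starting point is that two different sample-based minimax problems appear in [1]. One keeps each sampled scenario intact. The other, used in the project management experiment, takes the worst observation of each component separately. We consider the sets in between, in which an adversary may change from one scenario to another a limited number of times. Allowing $n$ pieces turns out to replace $1/\alpha$ in the sample size by its $n$th root.

Our results, all for independent components, are as follows.

– For losses that are quasiconvex in each component, the spliced set represents the confidence level $1-\alpha$, up to replacing $\alpha$ by about $\alpha^{1+\varepsilon}$. The set does not depend on the loss, and nothing is lost in the value of the loss. For fixed $\varepsilon$ its description has size polynomial in $m$ and $\log(1/\alpha)$ (Theorem 1, Corollary 1).

– The guarantee survives optimization over $x$ when the data are convex in $x$ or $X$ is finite (Theorem 2). It extends to convex CVaR problems with bounded losses (Corollary 2). For longest-path losses the resulting program has polynomial size (Proposition 1).

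– In the worst case, any network that reads the components in a prescribed order and has this accuracy needs width $m^{\Omega(1/\varepsilon)}$ (Theorem 3). For finitely valued components with probabilities bounded below, a random order gives a width independent of $m$ (Theorem 4).

Several ingredients have precedents. Random hashing reduces the estimation of probabilities to optimization [12,13], with better accuracy than ours. It introduces parity constraints, however, over which even linear optimization is hard in general. Barvinok and Samorodnitsky [14] avoid such constraints and obtain coarser estimates. The proof of Theorem 1 uses multilevel splitting [15] as an existence argument. Related combinatorial structures occur in trellis source coding [16], in prediction with switching experts [17] and in product-form Monte Carlo estimators [18]. We know of no earlier polyhedral uncertainty set of polynomial size with this accuracy for all convex losses.

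Section 2 constructs the set, Sect. 3 treats the optimization problems, and Sect. 4 examines how small such a set can be. Section 5 gives two applications. Proofs are collected in the Appendix.

## 2 Spliced scenarios and minimax approximation of VaR

Throughout, $\xi_1,\dots,\xi_m$ are independent real random variables with supports $Y_i$. We put $Y=Y_1\times\dots\times Y_m$ and write $P$ for the law of $\xi$. Sets and functions are Borel, and $\log$ is to base 2. For a random variable $Z$,

$$\mathrm{VaR}_\beta(Z)=\inf\{t:\Pr(Z\le t)\ge\beta\},\qquad \mathrm{CVaR}_\beta(Z)=\min_t\Big\{t+\frac{\mathbb E(Z-t)_+}{1-\beta}\Big\},$$

the second formula being that of Rockafellar and Uryasev [19].

A function $g:Y\to\mathbb R$ is *separately quasiconvex* if, with all components but the $i$th held fixed,

$$g(\dots,v,\dots)\le\max\{g(\dots,u,\dots),\,g(\dots,w,\dots)\}\quad\text{whenever } u\le v\le w \text{ in } Y_i .$$

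Convex functions have this property, as do functions that are monotone in each component. We call $A\subset Y$ *admissible* if its indicator is separately quasiconvex. The sets $\{g>t\}$ and $\{g\ge t\}$ are admissible whenever $g$ is separately quasiconvex. If each $Y_i$ has two points, then every set is admissible.

Fix $\alpha\in(0,1)$, an integer $n\ge1$ (the number of pieces) and a real number $\lambda\ge1$ (which controls reliability). Define

$$J=\lceil\log(4m/\alpha)\rceil,\qquad D=16\lambda mJ,\qquad \Delta=144\lambda^2m^2J^3, \tag{1}$$

$$R=\lceil 2D\alpha^{-1/n}\rceil,\qquad k=\lfloor\log(\lambda D^{n-1}/\alpha)\rfloor . \tag{2}$$

Draw independent copies $\xi^1,\dots,\xi^R$ of $\xi$ and regard them as the rows of a table. For $1\le j\le J$ let

$$q_{ij}^-=\mathrm{VaR}_{2^{-j}}(\xi_i),\qquad q_{ij}^+=\mathrm{VaR}_{1-2^{-j}}(\xi_i).$$

A *recipe* consists of

- joints $1\le i_1<\dots<i_s\le m$, where $0\le s\le n-1$;
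- a depth $j_l\in\{1,\dots,J\}$ and a sign for each joint;
- row numbers $r_0,\dots,r_s\in\{1,\dots,R\}$;

subject to the budget constraint

$$\sum_{l=0}^s\lfloor\log r_l\rfloor+\sum_{l=1}^s j_l\le k. \tag{3}$$

With $i_0=0$ and $i_{s+1}=m+1$, the recipe produces the vector $y\in Y$ given by

$$y_i=\xi_i^{r_l}\quad (i_l<i<i_{l+1}),\qquad y_{i_l}=q^{\pm}_{i_lj_l}.$$

The *spliced set* $U$ consists of the vectors produced by all recipes. The collection of recipes is deterministic, and only the table is random. For $n=1$ we recover an ordinary list of scenarios.

A *network of width $W$* has layers $0,\dots,m$ of at most $W$ nodes each, with real labels on the arcs from each layer to the next. It represents the set of label sequences of paths from layer $0$ to layer $m$. The convex hull of that set is a linear image of the polytope of unit flows.

**Theorem 1** *Let $\xi$ have independent components and let $A\subset Y$ be admissible.*

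*(i) If $P(A)\ge\alpha$, then $\Pr(U\cap A\ne\emptyset)\ge1-ne^{1-\lambda}$. If $f$ rows are specified in advance and recipes using them are excluded, the same holds with the bound $1-ne^{1+f-\lambda}$.*

*(ii) There are at most $2\lambda\Delta^{n-1}/\alpha$ recipes, and*

$$\Pr(U\cap A\neq\emptyset)\le 2\lambda\Delta^{n-1}\,\frac{P(A)}{\alpha}.$$

*(iii) The set $U$ is represented by a network of width at most $n(k+1)R$, with at most $1+2JR$ arcs leaving each node.*

Parts (i) and (ii) say that $U$ behaves like about $1/\alpha$ independent scenarios, up to the factor $2\lambda\Delta^{n-1}$. The number of scenarios actually drawn is of order $\alpha^{-1/n}D$. To balance these two quantities, fix $\varepsilon\in(0,1]$ and take

$$n=\left\lceil\frac{\varepsilon\log(1/\alpha)}{\log\Delta}\right\rceil . \tag{4}$$

Then

$$\Delta^{n-1}\le\alpha^{-\varepsilon},\qquad R\le\Delta^{1+1/\varepsilon},\qquad n\le J,\qquad k\le 2J+\log\lambda. \tag{5}$$

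The network therefore has size $(\lambda mJ)^{O(1/\varepsilon)}$. Given $\delta\in(0,1)$, we write

$$\alpha'=\frac{\delta\,\alpha^{1+\varepsilon}}{2\lambda}. \tag{6}$$

**Corollary 1** *Let $\lambda=1+\ln(J/\delta)$ and choose $n$ by (4). For each separately quasiconvex $g$, with probability at least $1-2\delta$,*

$$\mathrm{VaR}_{1-\alpha}(g(\xi))\ \le\ \max_{y\in U}g(y)\ \le\ \mathrm{VaR}_{1-\alpha'}(g(\xi)).$$

**Example 1** Let $\xi$ be uniform on $\{0,1\}^m$ and let $A$ prescribe the first $\kappa$ digits. An ordinary sample needs about $2^\kappa$ rows to meet $A$. If the digits are cut into $n$ pieces, each piece is matched within about $2^{\kappa/n}$ rows. Theorem 1 shows that this saving is available for every $A$ of the same probability, including sets with no product structure. Randomness is essential, since any fixed nonempty subset of the cube meets a set of probability $2^{-m}$ with certainty.

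The quantiles at the joints serve a different purpose. If $\xi_1$ is continuous and $A=\{y:y_1\ge\mathrm{VaR}_{1-\alpha}(\xi_1)\}$, then recombining far fewer than $1/\alpha$ rows is unlikely to reach $A$.

Two remarks widen the scope of the theorem. First, part (i) remains true if $q_{ij}^-$ and $q_{ij}^+$ are replaced by points of $Y_i$ lying further out. Indeed, admissibility lets us move the joints of a point of $A$ outwards one at a time, and (3) does not involve the signs. So conservative estimates of the quantiles suffice for safety.

Second, independence is needed only for the variables that drive the uncertainty. A linear model with independent factors or innovations preserves convexity of the loss. A Markov chain with $Q$ states over $T$ periods can be driven by $O(TQ^2)$ independent two-valued variables, and the theorem then applies to every function of its trajectory.

## 3 Approximation of chance constrained and CVaR problems

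### 3.1 Approximation of MnCnPr(α)

We replace the chance constraint by a worst case over the spliced set:

$$\mathrm{MnCnSp}:\quad \min_{x\in X}\ h(x)\quad\text{s.t.}\quad g(x,y)\le0\ \text{ for all } y\in U .$$

When this is feasible, $\hat x$ denotes its lexicographically smallest optimal solution. Since $\hat x$ depends on the table, Corollary 1 does not apply to it directly. A moderate increase in $\lambda$ deals with this.

**Theorem 2** *Let $\xi$ have independent components and let $g(x,\cdot)$ be separately quasiconvex for each $x\in X$. Assume one of the following.*

*(a) $X$ is finite and $\lambda=1+\ln(J|X|/\delta)$.*

*(b) $X\subset\mathbb R^d$ is closed and convex, $h$ and each $g(\cdot,y)$ are convex and continuous on $X$, $h$ has compact sublevel sets in $X$, and $\lambda=5d\,(J+\ln(d/\delta))$.*

*Choose $n$ by (4) and $\alpha'$ by (6). Then:*

*(i) With probability at least $1-\delta$, either MnCnSp is infeasible or $\hat x$ is feasible for $\mathrm{MnCnPr}(\alpha)$.*

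*(ii) Each fixed $x$ that is feasible for $\mathrm{MnCnPr}(\alpha')$ is feasible for MnCnSp with probability at least $1-\delta$, and then $h(\hat x)\le h(x)$.*

The problem $\mathrm{MnCnPr}(\alpha)$ is generally nonconvex, even under (b), whereas MnCnSp is then convex. The ordinary scenario approach needs of order $d/\alpha$ samples for a guarantee like (i). Here, for fixed $\varepsilon$, the number of samples is polynomial in $d$, $m$, $\log(1/\alpha)$ and $\log(1/\delta)$.

### 3.2 Approximation of MnCnCV(β) and MnCV(β)

For bounded losses the result carries over to CVaR. We allow a tolerance $\eta$, which enters the size of the network only through $\log(1/\eta)$.

**Corollary 2** *Suppose that the hypotheses of Theorem 2(b) hold with $X$ compact. Let $\beta,\eta\in(0,1)$ and $b>0$. Take $\alpha=\eta(1-\beta)$ and $\beta'=1-\alpha'$.*

*(i) If $|g|\le b$ and $x^*$ solves $\mathrm{MnCnCV}(\beta')$, then with probability at least $1-2\delta$ the solution $\hat x$ exists and*

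$$\mathrm{CVaR}_\beta(g(\hat x,\xi))\le\eta b,\qquad h(\hat x)\le h(x^*).$$

*(ii) Suppose $0\le g\le b$, and use $d+1$ in place of $d$ in the definition of $\lambda$. Let $\hat x$ be the lexicographically smallest minimizer of $\max_{y\in U}g(x,y)$. Then with probability at least $1-2\delta$,*

$$\mathrm{CVaR}_\beta(g(\hat x,\xi))-\eta b\ \le\ \min_{x\in X}\max_{y\in U}g(x,y)\ \le\ \min_{x\in X}\mathrm{CVaR}_{\beta'}(g(x,\xi)).$$

Part (ii) is a counterpart, at every confidence level, of the minimax limit in [1]. The support $Y$ is replaced by $U$, and no tail exponent appears.

### 3.3 Solving the minimax problem

A short description of $U$ does not make every loss easy to maximize over $U$. It does so for losses that can be evaluated in the order in which the network reads the components.

Consider an acyclic directed graph with arcs $1,\dots,m$, numbered so that the numbers increase along every path. Some vertices are designated as initial and some as terminal. A *path loss* is a function

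$$g(x,y)=\max_{\pi}\sum_{i\in\pi}w_i(x,y_i), \tag{7}$$

where $\pi$ ranges over the paths from an initial to a terminal vertex. There may be exponentially many such paths. The loss is separately quasiconvex if each $w_i(x,\cdot)$ is quasiconvex.

**Proposition 1** *For a path loss, with $n$ given by (4), the constraint $\max_{y\in U}g(x,y)\le t$ is equivalent to a system of $(\lambda mJ)^{O(1/\varepsilon)}$ inequalities in $x$, $t$ and auxiliary variables $u$. Each inequality is linear or has the form $u_a+w_i(x,c)\le u_{a'}$ with a constant $c\in Y_i$.*

A sum over the components is a path loss with a single path. So systems of linear constraints with independent uncertain coefficients are covered, one constraint at a time.

## 4 The size of the uncertainty set

### 4.1 A lower bound for a prescribed order

The exponent $1/\varepsilon$ in (5) cannot be removed by a better construction.

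**Theorem 3** *Fix $\varepsilon\in(0,1]$. Let $m$ be sufficiently large, let $P$ be uniform on $\{0,1\}^m$, and let $\alpha=2^{-\lfloor\sqrt m\rfloor}$. Suppose that a random set $U\subset\{0,1\}^m$ is always represented by a network of width at most $W$, in the order $1,\dots,m$. Suppose also that for every $A\subset\{0,1\}^m$,*

$$P(A)\ge\alpha\ \Rightarrow\ \Pr(U\cap A\neq\emptyset)\ge\tfrac9{10},\qquad P(A)\le\alpha^{1+\varepsilon}\ \Rightarrow\ \Pr(U\cap A\ne\emptyset)\le\tfrac1{10}.$$

*Then $W\ge m^{1/(60\varepsilon)}$.*

For large $m$, the spliced set with $\varepsilon/2$ in place of $\varepsilon$ and $\lambda=1+\ln(10J)$ has both properties. The smallest possible width is therefore $m^{\Theta(1/\varepsilon)}$. Restricting attention to convex losses does not help, because every subset of the cube is the set of vertices at which some convex function is positive.

### 4.2 Removing the dimension with a random order

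A prescribed order is what Proposition 1 needs. If the order may be random, the dependence on $m$ can disappear.

Give each component one of $n$ colours, independently and uniformly, and draw $R$ independent rows. For each choice of rows $r_1,\dots,r_n$, form the vector that copies the components of colour $c$ from row $r_c$. Let $V$ be the set of these vectors. When the components are sorted by colour, $V$ is represented by a network of width $R$. No quantiles are used.

**Theorem 4** *Let the $\xi_i$ be independent and finitely valued, with each value having probability at least $p$. Let $\theta\in(0,1]$, $\delta\in(0,1)$ and*

$$R\ \ge\ \alpha^{-(1+\theta)p^{-\theta}/n}\,(8n/\delta)^{2/\theta}. \tag{8}$$

*Then every $A\subset Y$ satisfies $\Pr(V\cap A\ne\emptyset)\le R^nP(A)$. If $P(A)\ge\alpha$, then $\Pr(V\cap A\ne\emptyset)\ge1-\delta$.*

To interpret this, put $\ell=\ln(1/\alpha)$ and choose

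$$\theta=\frac{\varepsilon}{4\ln(e/p)},\qquad L=1+\frac2\theta\ln\frac{8(\ell+1)}\delta,\qquad n=\Big\lceil\frac{\varepsilon\ell}{2L}\Big\rceil .$$

Then $(1+\theta)p^{-\theta}\le1+\varepsilon/2$, and the least $R$ allowed by (8) satisfies $\ln R\le(1+\varepsilon/2)\ell/n+L$. Hence

$$R\le e^{4L/\varepsilon},\qquad R^n\le e^L\alpha^{-1-\varepsilon}.$$

For fixed $p$, $\varepsilon$ and $\delta$, both $R$ and $e^L$ are polylogarithmic in $1/\alpha$ and independent of $m$. No assumption on the loss is needed.

The proof combines a second moment argument, as in the multivariate covering lemma [20], with a hypercontractive inequality for random erasures. Binary inequalities of this kind are studied in [21]. The underlying principle, that a random subset of coordinates carries a proportional share of the information, goes back to Nisan and Zuckerman [22]. We prove the version that we need.

## 5 Applications

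### 5.1 Resource allocation in project networks

In the model of [1], activity $i$ takes time $\xi_i/(1+x_i)$, where $\xi_i\ge0$ and $x_i$ is overtime. The feasible allocations form the set $X=\{x\ge0:\sum_ic_ix_i\le B\}$, with $c_i>0$. There the activities are performed in series. We allow any precedence network with activities on its arcs, so that the completion time is

$$T(x,\xi)=\max_\pi\sum_{i\in\pi}\frac{\xi_i}{1+x_i}.$$

By Proposition 1, minimizing $\max_{y\in U}T(x,y)$ is a second order cone program. For fixed $\varepsilon$ its size is polynomial in $m$, $\log(1/\alpha)$ and $\log(1/\delta)$. Theorem 2 applies to it for arbitrary independent durations.

For the usual duration models, the change in confidence level can be converted into a small change in the objective. A nonnegative variable $Z$ has *increasing failure rate average* (IFRA) if $\Pr(Z>st)\le\Pr(Z>t)^s$ for all $s\ge1$ and $t\ge0$. Every log-concave density on $[0,\infty)$ qualifies. This includes triangular densities and beta densities with both shape parameters at least one.

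**Corollary 3** *Let the durations be independent and IFRA. Construct $U$ as in Theorem 2(b) with $d=m+1$, and suppose that $\alpha^\varepsilon\le\delta/(2\lambda)$. Let $\hat x$ be the lexicographically smallest minimizer of $\max_{y\in U}T(x,y)$ over $X$. Then with probability at least $1-2\delta$,*

$$\mathrm{VaR}_{1-\alpha}(T(\hat x,\xi))\le(1+2\varepsilon)\min_{x\in X}\mathrm{VaR}_{1-\alpha}(T(x,\xi)).$$

So at high confidence levels a single convex program of polynomial size minimizes VaR to within any fixed relative error.

### 5.2 Drawdown constraints in portfolio optimization

Let $\xi_{ua}$ be the return of asset $a$ in period $u$. Suppose that the returns are independent and that fixed amounts $x_a$ are held in each period. The largest cumulative loss over an interval of time is

$$G(x,\xi)=\max_{s\le t}\ \sum_{u=s}^t\sum_a(-x_a\xi_{ua}).$$

With the components in time order this is a path loss. Its graph is a single chain, and the period boundaries are the initial and terminal vertices.

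Consider maximizing a linear objective over a polytope, subject to $\Pr(G(x,\xi)>b)\le\alpha$. Theorem 2 and Proposition 1 approximate this problem by a linear program of polynomial size. The marginal distributions are unrestricted, so heavy-tailed returns such as those in the experiments of [1] are allowed.

## 6 Conclusion

Under independent uncertainty, each confidence level is represented, for all separately quasiconvex losses, by a minimax problem over a random set with a polynomial description. The error is a small relative change in $\log(1/\alpha)$, together with a lower order factor in $\alpha$. For networks in a prescribed order, the width needed for this accuracy is $m^{\Theta(1/\varepsilon)}$ in the worst case.

The results have limits. The construction of Sect. 2 needs extreme quantiles of the marginals, or outer bounds on them if only safety is required. Maximization over the set has been shown to be tractable only for path losses. The constants have not been optimized, and we have not tested the method numerically.

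## Appendix

For a prefix $z\in Y_1\times\dots\times Y_l$ and a set $A$, write

$$M(z)=\Pr\big((z,\xi_{l+1},\dots,\xi_m)\in A\big).$$

Thus $M$ equals $P(A)$ at the empty prefix and equals $0$ or $1$ when $l=m$. Let $K=\alpha^{-1/n}$.

**Lemma 1** *Let $A$ be admissible, let $z$ have length $i-1$, and let $1\le j\le J$. Then*

$$M(z,v)\le M(z,q_{ij}^-)+M(z,q_{ij}^+)\quad\text{for } v\in Y_i\cap[q_{ij}^-,q_{ij}^+], \tag{9}$$

$$M(z,q_{ij}^\pm)\le2^jM(z). \tag{10}$$

*Proof* Fix all components except the $i$th, and let $S\subset Y_i$ be the corresponding section of $A$. Admissibility gives $1_S(v)\le1_S(q_{ij}^-)+1_S(q_{ij}^+)$.

Let $q$ be either quantile. If $q\in S$, admissibility implies that $S$ contains $Y_i\cap(-\infty,q]$ or $Y_i\cap[q,\infty)$. Each of these has probability at least $2^{-j}$. Hence

$$1_S(q_{ij}^\pm)\le2^j\Pr(\xi_i\in S). \tag{11}$$

Integrating both inequalities over the later components gives (9) and (10). □

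Let $z$ have length $l$ and let $w=(w_{l+1},\dots,w_m)$ be a continuation. For $i>l$, a depth $j$ and a sign, put

$$z'=(z,w_{l+1},\dots,w_{i-1},q_{ij}^\pm).$$

Call the triple $(i,j,\pm)$ *good* for $w$ if

$$M(z')\ge KM(z)\quad\text{and}\quad M(z,w_{l+1},\dots,w_{i-1})\le2KM(z).$$

Its *score* is $2^{-j}M(z')$ if it is good, and zero otherwise. The score depends only on the components of $w$ before $i$. Let $Z(w)$ be the largest score.

**Lemma 2** *Let $A$ be admissible and suppose $\alpha\le M(z)\le1/(2K)$. For the continuation $w=(\xi_{l+1},\dots,\xi_m)$,*

$$0\le Z\le2KM(z),\qquad \mathbb EZ\ge\frac{M(z)}{16mJ}.$$

*Proof* The upper bound follows from (10).

Put $M_i=M(z,\xi_{l+1},\dots,\xi_i)$ and $H=2KM(z)\le1$. Let $\tau$ be the first $i$ with $M_i\ge H$, so that $\tau>l$. If there is no such $i$, then $M_m=0$. Since $(M_i)$ is a martingale, optional stopping gives

$$M(z)=\sum_{i>l}\mathbb E\big[M_i1_{\{\tau=i\}}\big]. \tag{12}$$

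We split the $i$th term according to the value of $\xi_i$. The event $\xi_i\notin[q_{iJ}^-,q_{iJ}^+]$ has probability at most $2^{1-J}$. These events together contribute at most $m2^{1-J}\le\alpha/2\le M(z)/2$ to (12).

Let $E_{ij}$ be the event that $j$ is the least depth with $\xi_i\in[q_{ij}^-,q_{ij}^+]$. It has probability at most $2^{2-j}$. Let $Z_{ij}$ be the larger of the scores of $(i,j,+)$ and $(i,j,-)$. This variable is independent of $E_{ij}$.

Suppose that $\tau=i$ and $E_{ij}$ occurs. By (9), one of the two signs gives $M(z')\ge M_i/2\ge KM(z)$. Since $M_{i-1}<H$, that triple is good, and so $M_i\le2^{j+1}Z_{ij}$. Therefore

$$\mathbb E\big[M_i1_{\{\tau=i\}}1_{E_{ij}}\big]\le2^{j+1}\,2^{2-j}\,\mathbb EZ_{ij}\le8\,\mathbb EZ .$$

Summing over $i$ and $j$ in (12) gives $M(z)/2\le8mJ\,\mathbb EZ$. □

**Proof of Theorem 1** Part (i). We build a point of $A$ in stages, starting from the empty prefix and revealing the table one column at a time. At the start of each stage we have a prefix $z$, of some length $l$, with $M(z)\ge\alpha$. Columns after $l$ have not been examined. Given the history, the rows therefore provide independent continuations of $z$, each with the original law.

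Suppose first that $M(z)\le1/(2K)$. Reveal columns until the first $i$ at which some permitted row $r$ has a triple $(i,j,\pm)$ with score at least $rM(z)/D$. This decision uses only columns before $i$. Break ties by a fixed rule and replace $z$ by the corresponding $z'$. Then

$$M(z')\ge KM(z),\qquad r\,2^j\le D\,\frac{M(z')}{M(z)}. \tag{13}$$

The stage fails only if $Z<rM(z)/D$ for every permitted row $r$. By Lemma 2, $DZ/M(z)\le2KD\le R$, and so

$$\sum_{r=1}^R\Pr\Big(Z\ge\frac{rM(z)}D\Big)=\mathbb E\Big\lfloor\frac{DZ}{M(z)}\Big\rfloor\ge\frac D{16mJ}-1=\lambda-1 .$$

Excluding $f$ rows lowers this sum by at most $f$. The rows are independent, so the stage fails with conditional probability at most $e^{1+f-\lambda}$.

Suppose next that $M(z)>1/(2K)$. We look for a permitted row $r\le\lambda/M(z)$ that completes $z$ to a point of $A$. These row numbers are available because $2K\lambda\le R$. Each row succeeds with probability $M(z)$. So this final stage fails with conditional probability at most

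$$\exp\big(-M(z)(\lfloor\lambda/M(z)\rfloor-f)\big)\le e^{1+f-\lambda}.$$

Initially $M=P(A)\ge K^{-n}$. By (13), the final stage is reached after $s\le n-1$ joints. Hence all stages succeed with probability at least $1-ne^{1+f-\lambda}$. In that case the bounds in (13) telescope, and

$$\prod_{l=0}^sr_l\prod_{l=1}^s2^{j_l}\le\frac{\lambda D^s}{P(A)}\le\frac{\lambda D^{n-1}}\alpha .$$

The left side of (3) is an integer no larger than the logarithm of this product. So (3) holds, and the point constructed lies in $U\cap A$.

Part (ii). Fix a recipe and let $y$ be the vector it produces. Away from the joints, the components of $y$ are independent and have their original laws. Applying (11) at each joint gives

$$\Pr(y\in A)\le2^{j_1+\dots+j_s}P(A).$$

Both assertions will follow from a bound on the sum $\Sigma$ of $2^{j_1+\dots+j_s}$ over all recipes.

Put $c_l=\lfloor\log r_l\rfloor$. This takes at most $B=1+\lfloor\log R\rfloor$ values. For given $s$, there are at most $(2mJB)^s$ choices of the joints, signs, depths and $c_0,\dots,c_{s-1}$. Once these are fixed, there are at most $2^{c_0+\dots+c_{s-1}}$ choices of $r_0,\dots,r_{s-1}$. By (3), there are at most $2^{k+1-\sum_{l<s}c_l-\sum_lj_l}$ choices of $r_s$. Hence

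$$\Sigma\le2^{k+1}\sum_{s=0}^{n-1}(2mJB)^s\le\frac{2\lambda}\alpha\,(3mJBD)^{n-1}.$$

Now $R\le33\lambda mJ/\alpha$ and $J\ge3$, so $B\le J+\log(17\lambda J)\le3\lambda J$. Thus $3mJBD\le\Delta$.

Part (iii). A node records the number $s$ of joints used, the budget $b$ spent and the current row $r$. Layer $0$ consists of the nodes $(0,\lfloor\log r\rfloor,r)$. From $(s,b,r)$ in layer $i-1$, an arc labelled $\xi_i^r$ leads to $(s,b,r)$ in layer $i$. For every depth $j$, sign and row $r'$, an arc labelled $q_{ij}^\pm$ leads to $(s+1,\,b+j+\lfloor\log r'\rfloor,\,r')$. We keep only nodes with $s\le n-1$ and $b\le k$. The paths then correspond exactly to the recipes. □

**Proof of Corollary 1** The set $\{g\ge\mathrm{VaR}_{1-\alpha}(g(\xi))\}$ is admissible and has probability at least $\alpha$. By Theorem 1(i) and $n\le J$, the set $U$ misses it with probability at most $\delta$. The set $\{g>\mathrm{VaR}_{1-\alpha'}(g(\xi))\}$ is admissible and has probability at most $\alpha'$. By Theorem 1(ii), (5) and (6), $U$ meets it with probability at most $\delta$. □

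**Proof of Theorem 2** Put $A_x=\{y:g(x,y)>0\}$. Part (ii) follows from Theorem 1(ii), (5) and (6). Under (a), part (i) follows from Theorem 1(i) by a union bound over those $x$ with $P(A_x)\ge\alpha$.

Under (b) we adapt the support constraint argument of [2]. Order the points of $X$ lexicographically by $(h(x),x_1,\dots,x_d)$. The points preceding $\hat x$ form a convex set that is disjoint from the feasible set of MnCnSp. By Helly's theorem, it is already disjoint from the set defined by at most $d$ of the constraints. So $\hat x=x_{\mathcal R}$ for some collection $\mathcal R$ of at most $d$ recipes, where $x_{\mathcal R}$ solves the problem with only the constraints from $\mathcal R$.

Fix $\mathcal R$. The point $x_{\mathcal R}$, when it exists, depends on at most $dn$ rows. Condition on these rows. If $P(A_{x_{\mathcal R}})\ge\alpha$, then Theorem 1(i) shows that $x_{\mathcal R}$ is feasible for MnCnSp with conditional probability at most $ne^{1+dn-\lambda}$.

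By Theorem 1(ii) and (5), there are at most $2\lambda\alpha^{-2}\le\lambda4^J-1$ recipes. Hence there are at most $(\lambda4^J)^d$ collections $\mathcal R$. Since $n\le J$, it suffices to check that

$$d\ln\lambda+(1+\ln4)dJ+1+\ln(J/\delta)\le\lambda .$$

Write $\lambda=5d\Lambda$, where $\Lambda=J+\ln(d/\delta)\ge3$. The left side equals

$$\big[(1+\ln4)dJ+d\ln d+\ln(1/\delta)\big]+\big[d\ln5+1\big]+\big[d\ln\Lambda+\ln J\big].$$

The three brackets are at most $3d\Lambda$, $d\Lambda$ and $d\Lambda$ respectively. □

**Proof of Corollary 2** If $Z\le t+b$ and $\Pr(Z>t)\le\alpha$, then

$$\mathrm{CVaR}_\beta(Z)\le t+\frac{b\alpha}{1-\beta}=t+\eta b .$$

Conversely, $\mathrm{CVaR}_{\beta'}(Z)\le t$ implies $\Pr(Z>t)\le\alpha'$. Part (i) follows from Theorem 2 and these two facts with $t=0$.

For part (ii), apply Theorem 2 to the variables $(x,t)\in X\times[0,b]$, with objective $t$ and constraint function $g(x,y)-t$. As the comparison point, take a solution of $\mathrm{MnCV}(\beta')$ together with its value. □

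**Proof of Proposition 1** Form a network whose nodes are pairs $(a,v)$, where $a$ is a node of the network for $U$ and $v$ is a vertex of the graph in (7). For each arc $a\to a'$ entering layer $i$ with label $c$, include

- an arc $(a,v)\to(a',v)$ of length zero, for every $v$;
- an arc $(a,\mathrm{tail}(i))\to(a',\mathrm{head}(i))$ of length $w_i(x,c)$.

The sources are the pairs in layer $0$ with $v$ initial, and the sinks are the pairs in layer $m$ with $v$ terminal. A path from a source to a sink specifies some $y\in U$ and some $\pi$, and has length $\sum_{i\in\pi}w_i(x,y_i)$. Every pair $(y,\pi)$ arises, because arc numbers increase along $\pi$.

All these lengths are at most $t$ exactly when there are node potentials that are nonnegative at the sources, are at most $t$ at the sinks, and increase along each arc by at least its length. The size bound follows from Theorem 1(iii) and (5). □

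**Proof of Theorem 3** Put $\kappa=\lfloor\sqrt m\rfloor$ and $w=\max\{4,\lceil\log W\rceil\}$. It suffices to show that $w\ge(\log m)/(54\varepsilon)$ for large $m$. We may therefore assume that $w\le(\log m)/\varepsilon$.

*Step 1: $U$ is usually small.* Choose $A$ uniformly among the subsets of size $\lfloor2^m\alpha^{1+\varepsilon}\rfloor$. A fixed set with at least $2\alpha^{-1-\varepsilon}$ points misses $A$ with probability at most $e^{-1}<1/2$. The second hypothesis therefore gives

$$\Pr\big(|U|\ge2^{(1+\varepsilon)\kappa+1}\big)\le1/5 .$$

*Step 2: random subcubes.* Mark off $T=\lfloor m/(4w)\rfloor$ disjoint windows of $4w$ consecutive components, and let $t=\lfloor\kappa/(8w)\rfloor$. Choose $2t$ distinct windows uniformly at random, and prescribe an independent uniform word on each. The resulting subcube has probability $2^{-8tw}\ge\alpha$.

By the first hypothesis and Step 1, some realization of $U$ has $|U|<2^{(1+\varepsilon)\kappa+1}$ and meets the random subcube with probability at least $7/10$. Fix this realization, its network, and a path for each $y\in U$.

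*Step 3: rich windows.* Call a window *rich* for $y$ if at least $2^w$ different words label paths between the two nodes that the path of $y$ visits at the ends of the window. The words in rich windows can be exchanged independently without leaving $U$. Since $|U|\le2^{3\kappa}$, each $y$ has at most $\rho=3\kappa/w$ rich windows.

Call a word *poor* for a window if it labels a path across that window between two nodes that are joined by fewer than $2^w$ words. There are at most $2^{2w}$ pairs of nodes, so at most $2^{3w}$ of the $2^{4w}$ words are poor. By Markov's inequality, more than $t$ of the $2t$ prescribed words are poor with probability at most $2\cdot2^{-w}\le1/8$. Thus, with probability at least $1/2$, the subcube contains some $y\in U$ for which at least $t$ of the chosen windows are rich.

*Step 4: counting.* For a fixed $y$, at least $t$ of the chosen windows are rich with probability at most

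$$\binom{2t}t(\rho/T)^t\le(96\kappa/m)^t .$$

Given the windows, $y$ lies in the subcube with probability $2^{-8tw}\le2^{-\kappa+8w}$. A union bound over $U$ gives

$$\tfrac12\le2^{\varepsilon\kappa+8w+1}(96\kappa/m)^t,\qquad\text{that is,}\qquad t\log\frac m{96\kappa}\le\varepsilon\kappa+8w+2 .$$

For large $m$ we have $t\ge\kappa/(9w)$ and $\log(m/(96\kappa))\ge(\log m)/3$, and the right side is at most $2\varepsilon\kappa$. Hence $w\ge(\log m)/(54\varepsilon)$. □

**Lemma 3** *Under the assumptions of Theorem 4, let $I$ contain each index independently with probability $\rho\in(0,1]$, independently of $\xi$. For $f\ge0$ put $f_I=\mathbb E[f(\xi)\mid I,(\xi_i)_{i\in I}]$. With $q=1+\theta$ and $r=1+\rho\theta p^{-\theta}$,*

$$(\mathbb Ef_I^q)^{1/q}\le(\mathbb Ef^r)^{1/r}.$$

*Proof* If $r\ge q$, this follows from Jensen's inequality. Assume $r<q$ and consider first $m=1$. Normalize so that $\mathbb Ef=1$, which gives $f\le1/p$. For $a>1$ define

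$$\phi_a(x)=\frac{x^a-1-a(x-1)}{a(a-1)}=\int_1^x(x-u)u^{a-2}\,du .$$

The integral shows that $0\le\phi_q\le p^{-\theta}\phi_r$ on $[0,1/p]$. Using Bernoulli's inequality in the last inequality below,

$$\mathbb Ef_I^q=1+\rho q\theta\,\mathbb E\phi_q(f)\le1+q(r-1)\mathbb E\phi_r(f)\le\big(1+r(r-1)\mathbb E\phi_r(f)\big)^{q/r}=(\mathbb Ef^r)^{q/r}.$$

For general $m$, the map $f\mapsto f_I$ is a tensor product of such maps. Let $T_1$ and $T_2$ be contractions from $L^r$ to $L^q$ acting on different variables. Since $r\le q$, Minkowski's integral inequality gives

$$\|T_1T_2f\|_q\le\big\|\,\|T_2f\|_{r,1}\big\|_{q,2}\le\big\|\,\|T_2f\|_{q,2}\big\|_{r,1}\le\|f\|_r ,$$

where the second subscript names the variable of integration. Induction on $m$ completes the proof. □

**Proof of Theorem 4** Each of the $R^n$ choices of rows produces a vector with law $P$. This proves the first assertion.

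Let $a=P(A)\ge\alpha$ and $f=1_A/a$. Put $G=\alpha^{-(1+\theta)p^{-\theta}/n}$ and $u=\delta/(8n)$. By (8), $R\ge Gu^{-1-1/\theta}$. For a nonempty set $S$ of $s$ colours, let $I(S)$ be the set of components with a colour in $S$. It contains each index independently with probability $s/n$.

Let $\zeta$ have law $P(\cdot\mid A)$, independently of the colouring. With $q$ and $r$ as in Lemma 3 for $\rho=s/n$,

$$\mathbb E\,f_{I(S)}(\zeta)^\theta=\mathbb E\,f_{I(S)}(\xi)^{q}\le a^{-q(r-1)/r}\le\alpha^{-q(r-1)}=G^{\theta s}.$$

Markov's inequality gives $\Pr\big(f_{I(S)}(\zeta)>(uR)^s\big)\le u^s$. Also,

$$\sum_{S\ne\emptyset}u^{|S|}=(1+u)^n-1\le\delta/4. \tag{14}$$

For a given colouring, define

$$A'=\{y\in A:\ f_{I(S)}(y)\le(uR)^{|S|}\ \text{for all } S\neq\emptyset\}.$$

The mean of $P(A\setminus A')/a$ over colourings is at most $\delta/4$. So $P(A')\ge a/2$ with probability at least $1-\delta/2$. Fix a colouring for which this holds.

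Let $N$ count the choices $(r_1,\dots,r_n)$ that produce a point of $A'$. Then $\mathbb EN=R^nP(A')$. Two choices that differ in every colour produce independent vectors. If they agree on exactly the colours in $S\ne\emptyset$, the vectors share the components in $I(S)$ and are independent elsewhere. Both then lie in $A'$ with probability at most

$$\mathbb E\big[1_{A'}\,a\,f_{I(S)}\big]\le P(A')\,a\,(uR)^{|S|}.$$

There are at most $R^{2n-|S|}$ such ordered pairs. By Chebyshev's inequality and (14),

$$\Pr(N=0)\le\frac{\operatorname{Var}N}{(\mathbb EN)^2}\le\frac a{P(A')}\sum_{S\neq\emptyset}u^{|S|}\le\frac\delta2 .$$

Adding the probability of an unsuitable colouring gives the result. □

**Proof of Corollary 3** We use the closure theorem of Block and Savits [23]: a nonnegative, continuous, nondecreasing function of independent IFRA variables is IFRA if it is positively homogeneous of degree one. In particular, $T(x,\xi)$ is IFRA for each $x$.

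Let $x^*$ minimize $\mathrm{VaR}_{1-\alpha}(T(x,\xi))$, with value $t^*$. Then

$$\Pr\big(T(x^*,\xi)>(1+2\varepsilon)t^*\big)\le\alpha^{1+2\varepsilon}\le\alpha'.$$

Apply Theorem 2(b) to $(x,t)\in X\times[0,\infty)$, with objective $t$ and constraint function $T(x,y)-t$. With probability at least $1-2\delta$, the solution $(\hat x,\hat t)$ satisfies both $\Pr(T(\hat x,\xi)>\hat t)\le\alpha$ and $\hat t\le(1+2\varepsilon)t^*$. □
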